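\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
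\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constant-Factor Agnostic Conditional Classification\\ With Halfspaces Beyond Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional classification, a learner chooses a classifier together with a region, and pays only for mistakes inside the region. For homogeneous halfspace regions and standard normal features, Huang and Juba obtained error $\tilde O(\sqrt{\opt})$ in polynomial time. We obtain error $O(\opt)+\eps$ in time $\poly(d,1/\eps)$. The feature distribution may be any unknown centered subgaussian distribution whose $j$-dimensional marginals have densities at most $e^{O(j)}$. For every isotropic log-concave distribution, the same algorithm gives $\tilde O(\opt)+\eps$ in polynomial time, and $O(\opt)+\eps$ in time $\poly(d)\exp(O(\log^2(1/\eps)))$. We show that the exponent $2$ is optimal under the randomized Exponential Time Hypothesis. More generally, for the density proportional to $\exp(-\sum_i|x_i|^p)$ with $1\le p<2$, the optimal exponent is $2/p$. In particular, conditional classification is strictly harder to approximate than ordinary agnostic classification.
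\end{abstract}

\section{Introduction}
A classifier that is poor on a population as a whole can still be very accurate on part of it. Conditional classification asks for two objects at once: a \textbf{classifier}, and a \textbf{selector} describing where the classifier is to be used. We study this problem for homogeneous halfspace selectors and arbitrary labels. Our aim is to understand which feature distributions allow a constant-factor approximation in polynomial time.

\subsection{Background and Motivation}
Prediction on a selected part of the domain goes back to Chow \cite{Chow}; see \cite{EW,Juba} for learning-theoretic treatments. The version considered here is due to Huang and Juba \cite{HJa}. Write $h(w)=\{x\in\R^d:\ip wx\ge0\}$.

\begin{problem}[Agnostic Conditional Classification With Homogeneous Halfspaces]\label{prob}
Let $\D$ be a distribution on $\R^d\times\{0,1\}$ and $\cC$ a class of classifiers. The conditional error of $c\in\cC$ and a unit vector $w$ is $\Pr_\D\{c(x)\ne y\mid x\in h(w)\}$, and $\opt$ is its infimum over all such pairs. Given examples from $\D$, find a pair whose conditional error is comparable to $\opt$.
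\end{problem}

The main theorem of \cite{HJa} achieves $\tilde O(\sqrt\opt)$ for finite $\cC$ and standard normal features. A sequel \cite{HJb} achieves $O(\opt^{1/4})$ for a wider family of ``well-behaved'' distributions. These are the best polynomial-time guarantees for Problem~\ref{prob} that we know of in the literature; see also the account in \cite{HJc}. For ordinary agnostic classification with homogeneous halfspaces, in contrast, $O(\opt)+\eps$ is achievable in polynomial time under every isotropic log-concave distribution \cite{ABL}.

Huang and Juba \cite{HJa} asked whether their square root can be improved, and whether log-concave distributions can be handled. They also suggested that the conditional objective might be strictly harder to approximate than the ordinary one. We answer all three questions.

\subsection{Challenges Of Constant-Factor Conditional Classification}
Fix $c$, and let $E$ be the examples that it misclassifies. We want a halfspace containing few points of $E$. Let $h(v)$ be a good one, and call the points of $E\cap h(v)$ \emph{outliers}. Since the labels are arbitrary, $E$ is an arbitrary subset of the sample and need not resemble the feature distribution. Two good selectors also need not be close to each other, which obstructs localization in the style of \cite{ABL}.

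The natural update for a candidate $w$ subtracts the mean of $E\cap h(w)$. This can point the wrong way even when outliers are a small fraction of $E\cap h(w)$. The other points may lie very near the boundary of $h(v)$, while the outliers lie deep inside. How deep they can lie depends on the tails of the distribution. Our lower bound shows that, for exponential tails, this is an obstacle to every efficient algorithm.

\subsection{Our Contribution}
Our first result is an algorithm (Theorem~\ref{thm:main}) with the guarantees below. Times are per classifier, and an additive $\eps$ is omitted from the errors. We write $\mu_p^d$ for the distribution on $\R^d$ with density proportional to $\exp(-\sum_i|x_i|^p)$.

\begin{center}\small
\begin{tabular}{llll}
\toprule
 & Features & Error & Time\\
\midrule
\cite{HJa} & standard normal & $\tilde O(\sqrt\opt)$ & $\poly(d,1/\eps)$\\
\cite{HJb} & well-behaved & $O(\opt^{1/4})$ & $\poly(d,1/\eps)$\\
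\midrule
Here & subgaussian, bounded marginal densities & $O(\opt)$ & $\poly(d,1/\eps)$\\
Here & isotropic log-concave & $\tilde O(\opt)$ & $\poly(d,1/\eps)$\\
Here & isotropic log-concave & $O(\opt)$ & $\poly(d)\,e^{O(\log^2(1/\eps))}$\\
Here & $\mu_p^d$, $1\le p\le2$ & $O(\opt)$ & $\poly(d)\,e^{O(\log^{2/p}(1/\eps))}$\\
\bottomrule
\end{tabular}
\end{center}

In every case the algorithm uses polynomially many examples, outputs a halfspace, and is not told the feature distribution. It also tolerates a small perturbation of that distribution in total variation.

Our second result (Theorem~\ref{thm:hard}) is that the exponents $2$ and $2/p$, for $p<2$, cannot be lowered for any constant approximation factor, assuming the randomized Exponential Time Hypothesis. Thus, among the distributions $\mu_p^d$ with $1\le p\le 2$, a constant factor is achievable in polynomial time exactly when $p=2$. For ordinary classification it is achievable for all of them \cite{ABL}.

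\textbf{Organization.} Section~\ref{sec:prelim} defines the distributions we work with. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:hard} the lower bound, and Section~\ref{sec:lim} what remains open. Complete proofs are in the appendices.

\subsection{Related Works}
\textbf{One-Sided Learning.} Under a hardness assumption on Learning With Errors, Huang and Juba \cite{HJc} ruled out polynomial-time algorithms for Problem~\ref{prob} with error $\opt+1/\log^{1/2+\Omega(1)}d$, even for Gaussian features. Reliable learning under Gaussian marginals \cite{DRZ,DIKM} is closely related. There the comparator makes no errors of the protected type, so there are no outliers.

\textbf{Partial Learning.} Diakonikolas, Kane and Ma \cite{DKM} learn halfspaces on an arbitrary subpopulation of a log-concave distribution. They obtain error $\tilde O(\opt)+\eps$ in polynomial time, and $O(\opt)+\eps$ in time $\poly(d)2^{\mathrm{polylog}(1/\eps)}$. Their hypotheses come from boosting and are not required to be halfspaces, so these guarantees do not provide a selector for Problem~\ref{prob}. Their work and ours both use the principle that a large subpopulation can be atypical in only a few directions.

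\textbf{Borrowed Techniques.} Preconditioning a perceptron by removing extreme points is due to \cite{BFKV,DV}. Charging deletions to the optimum is the local-ratio idea \cite{BE}. We use filtering from robust statistics \cite{DKKLMS}, the leverage reweighting of Cohen et al.\ \cite{CLMMPS}, and Maurey's empirical method \cite{Pisier}. Our treatment of fourth moments follows the sum-of-squares certificates of \cite{KSS,DHPT}; the use of Talagrand's comparison theorem for this purpose comes from \cite{DHPT}. The lower bound uses the set-cover gadget of Lund and Yannakakis \cite{LY}. Its closest precedent is the $2^{(1/\gamma)^{2-o(1)}}$ lower bound for distribution-free proper learning with margin $\gamma$ \cite{DKMan}. The new step is to place such an instance in the tails of a fixed product distribution.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for Euclidean distance, $B_p$ for the unit $\ell_p$ ball, and $a_+=\max(a,0)$. As in \cite{HJa}, we mostly work with the joint error
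\[
\err(c,w)=\Pr_{(x,y)\sim\D}\{x\in h(w),\ c(x)\ne y\}.
\]
The letter $C$ denotes a positive constant that depends only on the parameter $L$ below and may change between occurrences. Our algorithms are described in real arithmetic, with eigendecompositions and convex programming as polynomial-time primitives. Evaluating a classifier takes unit time.

Let $\cQ$ be the set of symmetric order-four tensors on $\R^d$ whose $d^2\times d^2$ flattening is positive semidefinite with trace one. This is the usual semidefinite relaxation of $\{u^{\otimes4}:\|u\|=1\}$. For $T\in\cQ$, put $T(x)=\ip T{x^{\otimes4}}\ge0$. This function is convex, since its second derivative in direction $u$ is $12\ip T{(x\otimes u)^{\otimes2}}\ge0$.

\begin{definition}[Regular Distribution]\label{def:reg}
Let $L\ge1$ and $p\in[1,2]$. A distribution $\mu$ on $\R^d$ is $(L,p)$-regular if:
\begin{enumerate}
\item[(R1)] it has mean zero and covariance at most $L^2I$;
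\item[(R2)] for each $j$, its projection onto any $j$-dimensional subspace has density at most $L^j$;
\item[(R3)] $\Pr_{x\sim\mu}\{\dist(x,\{T\le L\})>Ls\}\le2e^{-s^p}$ for all $T\in\cQ$ and $s\ge1$.
\end{enumerate}
\end{definition}

Condition (R3) follows from familiar tail assumptions, as we prove in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:examples}
The following distributions are $(L,p)$-regular with $L$ independent of $d$.
\begin{enumerate}
\item[(i)] With $p=2$ and $L=L(\sigma)$: every $\mu$ such that $\E e^{\ip ux}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, and such that all $j$-dimensional projections have density at most $\sigma^j$, for every $j$.
\item[(ii)] With $p=1$: every isotropic log-concave distribution.
\item[(iii)] For each fixed $p\in[1,2]$: the distribution $\mu_p^d$.
\end{enumerate}
\end{lemma}

Class (i) contains the standard normal distribution, but requires neither symmetry nor log-concavity. It contains every centered subgaussian vector plus independent standard normal noise. It also contains every vector with independent centered subgaussian coordinates of bounded density \cite{RV}. For fixed $\sigma$, it is closed under arbitrary mixtures.

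\section{Constant-Factor Conditional Classification With Halfspaces}\label{sec:alg}
The algorithm receives $L,p$, a bound $\eps$ on the optimal joint error, a confidence parameter $\delta$, and an approximation parameter $\alpha\ge\alpha_0(L)$. We assume $\alpha\eps\le1/9$, since otherwise the guarantee is trivial. It draws $N$ examples and sets
\begin{equation}\label{eq:params}
R=L\log^{1/p}(2/\eps),\qquad k=\log(1/\eps)+\frac{R^2\log\alpha}{\alpha},\qquad m=\lceil2\alpha\eps N\rceil .
\end{equation}
Note that $\log(1/\eps)\le R^2\le\alpha k$. When $p=2$, we have $e^{k}=\poly(1/\eps)$.

\subsection{Algorithm Overview}
Algorithm~\ref{alg:main} runs a perceptron on the set $E$ of misclassified examples. Its updates come from a subroutine \textsc{Cut}, specified in Appendix~\ref{app:cut}. Given $4m$ points, \textsc{Cut} returns a nonnegative combination $g$ of them, a low-dimensional subspace $V$, and a sampler $\cO$ of subsets of the points. If the perceptron does not finish, one of its updates must have been spoiled by outliers. The algorithm guesses which one and deletes a set drawn from the corresponding sampler.

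\begin{algo}[Conditional Classification By Cuts And Deletions]\label{alg:main}
Draw $N$ examples, and discard those with $\|x\|^2>L^2d/\eps$. For each $c\in\cC$, run $e^{Ck}\log(2/\delta)$ independent trials. Among all returned pairs, output one with the least joint error on the $N$ examples.

A trial starts with the set $E$ of retained examples misclassified by $c$, and performs at most $N$ rounds of the following form.
\begin{enumerate}
\item Set $w=0$. For $t=1,\dots,n$, where $n=\lceil C\alpha R^2\eps^{-16}\rceil$:
\begin{enumerate}
\item If $|E\cap h(w)|<4m$, end the trial and return $(c,w/\|w\|)$. If $w=0$, any unit vector may be used.
\item Otherwise, apply \textsc{Cut} to any $4m$ points of $E\cap h(w)$ to get $(g_t,V_t,\cO_t)$, and set $w\leftarrow w-g_t$. If \textsc{Cut} aborts, so does the trial.
\end{enumerate}
\item Compute the set $\mathcal I\subseteq[n]$ of Proposition~\ref{prop:helly}.
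\item Pick $t\in\mathcal I$ uniformly, draw $O\sim\cO_t$, and set $E\leftarrow E\setminus O$.
\end{enumerate}
\end{algo}

\subsection{The Guarantee For Finite Classes}
\begin{theorem}[Main Theorem]\label{thm:main}
For every $L\ge1$ there are constants $\alpha_0,C$ with the following property. Let $p\in[1,2]$, $\alpha\ge\alpha_0$ and $\eps,\delta\in(0,1/2)$, and let $\cC$ be finite. Suppose that the $x$-marginal of $\D$ is within total variation distance $\eps$ of an $(L,p)$-regular distribution $\mu$, and that $\err(c,v)\le\eps$ for some $c\in\cC$ and unit vector $v$. Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs $\hat c\in\cC$ and a unit vector $\hat w$ with
\[
\err(\hat c,\hat w)\le9\alpha\eps .
\]
It uses $N=\poly(d,1/\eps)\log(|\cC|/\delta)$ examples and runs in time
\[
|\cC|\cdot\poly(N)\cdot\exp\Big(C\log(1/\eps)+C\,\frac{\log\alpha}{\alpha}\log^{2/p}(1/\eps)\Big).
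\]
In particular, for $p=2$ and $\alpha=\alpha_0$, the error is $O(\eps)$ and the time is polynomial.
\end{theorem}

The proof, in Appendix~\ref{app:main}, combines two propositions. The first says that each call to \textsc{Cut} either gives a correct update or exposes outliers.

\begin{proposition}[Cut Or Delete]\label{prop:cut}
Suppose that the sample satisfies the conclusions of Lemma~\ref{lem:sample}. On any $4m$ retained points, \textsc{Cut} either aborts or returns a nonnegative combination $g$ of the points with $\|g\|\le CR$, a subspace $V$ with $\dim V\le CR^2$, and a sampler $\cO$. Both \textsc{Cut} and $\cO$ run in time $\poly(N)e^{Ck}$.

Let $v$ be a unit vector such that at most $m/\alpha$ of the points lie in $h(v)$. With probability at least $1-1/N$, \textsc{Cut} does not abort and at least one of the following holds.
\begin{enumerate}
\item[(a)] $-\ip vg\ge\gamma\,(\dist(v,V)+\eps^8)$, where $\gamma=1/(C\sqrt\alpha)$.
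\item[(b)] There is $\beta\ge\log(\alpha k)/(C\alpha k)$ such that, with probability at least $e^{-C\alpha k\beta}$, a set $O\sim\cO$ has at least $\beta m/2$ points in $h(v)$ and at most $\beta m/2$ other points.
\end{enumerate}
\end{proposition}

Think of a guess that succeeds with probability $e^{-b}$ as having cost $b$. In case (b), the cost is proportional to the number of outliers deleted. There are at most $m/\alpha$ outliers, so all deletions together cost $O(k)$, however many rounds there are.

Here is why the cost is proportional, for constant $\alpha$. Suppose a linear function on a $D$-dimensional space is concentrated on a $\beta$ fraction of the points. It can then be approximated from about $\beta D$ of those points, and guessing them costs $\beta D\log(1/\beta)$. The logarithm would make the running time superpolynomial. However, such concentration forces the function to be unusually small on most points or unusually large on a few. By (R2) and (R3), this happens in only $D=O(k/\log(1/\beta))$ dimensions, and the two logarithms cancel. Concentration also requires $\beta D=\Omega(1)$, which gives the lower bound on $\beta$.

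We must also pay for guessing which update was spoiled. The lower bound on $\beta$ covers a cost of $O(\log k)$ per round, but not a cost of $\log n$. The second proposition therefore narrows the choice.

\begin{proposition}[Short Certificate]\label{prop:helly}
Let $0<\gamma\le1\le G$ and $\eps\in(0,1/2)$. Suppose that $\|g_t\|\le G$ and $\dim V_t\le K$ for $t\in[n]$, and that $\|\frac1n\sum_tg_t\|\le\gamma\eps^8/2$. In time $\poly(n,d,G/\gamma,\log(1/\eps))$ one can find $\mathcal I\subseteq[n]$ of size $\poly(K,G/\gamma,\log(1/\eps))$ such that no unit vector $v$ satisfies
\[
-\ip v{g_t}\ge\gamma\,(\dist(v,V_t)+\eps^8)\quad\text{for all }t\in\mathcal I .
\]
\end{proposition}

\subsection{Conditional Error And Sparse Linear Classifiers}
The promise on $\eps$ is easily removed, and the result extends to the sparse classifiers considered in \cite{HJa}.

\begin{corollary}\label{cor}
Let the $x$-marginal of $\D$ be $(L,p)$-regular, with $L=O(1)$. Let $\cC$ be either a class of size $\poly(d,1/\eps)$, or the class of linear classifiers with $O(1)$ nonzero weights and an arbitrary threshold. With probability $1-\delta$, one can solve Problem~\ref{prob} with conditional error
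\begin{enumerate}
\item[(i)] $O(\opt)+\eps$, in time $\poly(d,\log(1/\delta))\exp(O(\log^{2/p}(1/\eps)))$;
\item[(ii)] $\tilde O(\opt)+\eps$, in time $\poly(d,1/\eps,\log(1/\delta))$.
\end{enumerate}
The factor hidden in (ii) is $O(\log(1/\opt)\log\log(1/\opt))$ as $\opt\to0$.
\end{corollary}

\section{Conditional Classification With Heavier Tails Is Hard}\label{sec:hard}
We use the Exponential Time Hypothesis in the form given by the sparsification lemma \cite{IPZ}.

\begin{assumption}[Randomized ETH]\label{eth}
No bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$.
\end{assumption}

\begin{theorem}[Hardness Of Constant-Factor Approximation]\label{thm:hard}
Fix $p\in[1,2)$, $\alpha\ge1$ and $\eta>0$, and let $\cC$ consist of the constant classifier $0$. Consider distributions $\D$ with $x$-marginal $\mu_p^d$ such that $\err(0,v)\le\eps$ for some unit vector $v$. Under Assumption~\ref{eth}, no algorithm that is given $\eps$ and examples from any such $\D$ finds, with probability $2/3$, a unit vector $w$ with $\err(0,w)\le\alpha\eps$ in time
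\[
\poly(d,1/\eps)\exp\big(\log^{2/p-\eta}(1/\eps)\big).
\]
\end{theorem}

Under $\mu_p^d$ the conditional error is twice the joint error, so the exponent matches Corollary~\ref{cor}(i). The starting point is a hard system of sparse linear inequalities.

\begin{lemma}\label{lem:sparse}
For every integer $K\ge2$ there are constants $s,M$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $n$ clauses to a measure $\theta$ of total mass $M$ on the vectors $\xi\in\{-1,0,1\}^d$ with at most $2s$ nonzero entries, where $d\le n^{1+o(1)}$.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, some $v\ne0$ with $\|v\|^2\le4s^2d$ has $\theta\{\xi:\ip v\xi>-1\}\le1$.
\item[(ii)] Otherwise, every $w$ has $\theta\{\xi:\ip w\xi\ge0\}\ge K/4$.
\end{enumerate}
\end{lemma}

We put the misclassified points in copies of $\mu_p^d$ shifted to the locations $\lambda\xi$. A shift of length $\lambda=\Theta(\sqrt d)$ dominates the fluctuations of $\ip vx$. Since $\xi$ is sparse, a truncated copy of weight $\exp(-O(\lambda^p))$ fits underneath $\mu_p^d$. Thus an instance with $d$ variables is encoded at accuracy $\eps=\exp(-\Theta(d^{p/2}))$. Appendix~\ref{app:hard} gives the details.

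\section{Limitations And Future Work}\label{sec:lim}
Our selectors are homogeneous, as in the main theorem of \cite{HJa}, and we do not treat dense linear classifiers. The approximation constant is large and depends on $L$. The sample size, though polynomial, exceeds the $\tilde O(d/\eps^6)$ of \cite{HJa}. Condition (R2) excludes discrete distributions, and we do not claim that every distribution allowed in \cite{HJb} is regular. Finally, for log-concave features, the best polynomial-time approximation factor is superconstant under Assumption~\ref{eth} and at most nearly logarithmic. Its order of growth remains open.

\begin{thebibliography}{99}\small
\bibitem{ABL} P.~Awasthi, M.~F. Balcan, and P.~M. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
\bibitem{BK} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
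\bibitem{BE} R.~Bar-Yehuda and S.~Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Ann. Discrete Math.}, 1985.
\bibitem{BKL} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem{BFKV} A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
\bibitem{Chow} C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory}, 1970.
\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{DHPT} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.
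\bibitem{DIKM} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{DKM} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem{DKMan} I.~Diakonikolas, D.~M. Kane, and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335, 2019.
\bibitem{DRZ} I.~Diakonikolas, L.~Ren, and N.~Zarifis. Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238, 2024.
\bibitem{DV} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. Syst. Sci.}, 2004.
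\bibitem{EW} R.~El-Yaniv and Y.~Wiener. On the foundations of noise-free selective classification. \emph{JMLR}, 2010.
\bibitem{HJa} J.~Huang and B.~Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172, 2025.
\bibitem{HJb} J.~Huang and B.~Juba. Personalized prediction by learning halfspace reference classes under well-behaved distribution. arXiv:2509.15592, 2025.
\bibitem{HJc} J.~Huang and B.~Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{Juba} B.~Juba. Learning abductive reasoning using random examples. \emph{AAAI}, 2016.
\bibitem{KL} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, 2025.
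\bibitem{KSS} P.~K. Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LY} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM}, 1994.
\bibitem{MR} D.~Moshkovitz and R.~Raz. Two-query PCP with subconstant error. \emph{J. ACM}, 2010.
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{IMRN}, 2015.
\bibitem{Tal} M.~Talagrand. The supremum of some canonical processes. \emph{Amer. J. Math.}, 1994.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
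\end{thebibliography}

\appendix
\section{Analysis of Large Subsets of the Sample}\label{app:sample}
In Appendices~\ref{app:sample}--\ref{app:main} we work under the hypotheses of Theorem~\ref{thm:main}, with $\alpha_0$ sufficiently large in terms of $L$. Couple the feature vectors with i.i.d.\ draws from $\mu$, so that each differs from its partner with probability at most $\eps$. Call an example \emph{corrupted} if it differs from its partner, and \emph{clean} if it is neither corrupted nor discarded. Sets of examples are counted with multiplicity. Define
\[
\tau_T(x)=\min_{z\in\R^d}\big\{T(x-z)+\|z\|/R\big\},\qquad T\in\cQ .
\]

\begin{lemma}\label{lem:sample}
For a sufficiently large $N=\poly(d,1/\eps)\log(|\cC|/\delta)$, the following hold with probability at least $1-\delta/2$.
\begin{enumerate}
\item[(S1)] At most $2\eps N$ examples are corrupted, and at most $3\eps N$ are discarded. The empirical joint error of every pair $(c,w)$ is within $\eps$ of $\err(c,w)$.
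\item[(S2)] For every $T\in\cQ$, we have $\sum_{x\text{ clean}}(\tau_T(x)-L-1)_+\le2\eps N$.
\item[(S3)] Let $K\le16\log(1/\eps)+1$. Every set of the form $\{x:\sum_{j\le K}a_j\one\{|\ip{u_j}x|\le4\}\ge b\}$ that contains at least $2\eps N$ clean examples has $\mu$-measure at least $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (R1) and Markov's inequality, an example is discarded with probability at most $2\eps$. So (S1) follows from Hoeffding's inequality and VC uniform convergence. The sets in (S3) have at most $(N+1)^{O(Kd)}$ traces on $N$ points. Uniform convergence for the partner sample therefore gives (S3).

For (S2), note that $\tau_T(x)\le L+\dist(x,\{T\le L\})/R$. By (R3),
\[
\E_\mu(\tau_T-L-1)_+\le\frac LR\int_{R/L}^\infty2e^{-s^p}\,ds\le2e^{-(R/L)^p}=\eps .
\]
Taking $z=x$ shows that $\tau_T(x)\le\|x\|/R$, so an optimal $z$ has $\|z\|\le\|x\|$. Hence $\tau_T(x)$ is $16\|x\|^4$-Lipschitz in $T$ for the Frobenius norm. The set $\cQ$ lies in the unit ball of $\R^{d^4}$. Apply Hoeffding's inequality to $(\tau_T-L-1)_+\one\{\|x\|^2\le L^2d/\eps\}$ on the partner sample, and take a union bound over a net of $\cQ$ of size $\exp(Cd^4\log(d/\eps))$.
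\end{proof}

From now on we fix a sample satisfying (S1)--(S3). We also take $N$ large enough that $N\ge2n$, $\eps N\ge5$ and $e^{-m/4}\le1/(2N)$. Recall that $2\eps N\le m/\alpha$.

\begin{lemma}[Decomposition]\label{lem:decomp}
There is a randomized $\poly(N)$-time procedure that, given $4m$ retained points, aborts with probability at most $1/(2N)$. Otherwise it returns a subset $P$ of $m$ points and vectors $z=z(x)$, $x\in P$, such that
\begin{equation}\label{eq:decomp}
\|z(x)\|\le18LR\quad(x\in P),\qquad\frac1m\sum_{x\in P}\ip u{x-z(x)}^4\le(3L\|u\|)^4\quad(u\in\R^d).
\end{equation}
\end{lemma}
\begin{proof}
Maximize the concave function $T\mapsto\sum_x\tau_T(x)$ over $\cQ$, where the sum is over the current points. If the maximum exceeds $18Lm$, remove one point with probability proportional to $\tau_T(x)$, and repeat. Abort after $2m$ removals.

By (S2), clean points contribute at most $4m(L+1)+2\eps N\le9Lm$ to the sum. So each removal takes a corrupted point with conditional probability at least $1/2$. There are at most $m/2$ corrupted points, and the Azuma--Hoeffding inequality bounds the probability of aborting by $e^{-m/4}$.

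Otherwise at least $2m$ points remain. The expression $\sum_x[T(x-z(x))+\|z(x)\|/R]$ is convex in the vectors $z(x)$ and affine in $T$. By the minimax theorem, some choice of these vectors makes it at most $18Lm$ for all $T\in\cQ$ at once. Finding this choice is a convex program. Keep the $m$ points with the smallest $\|z(x)\|$. This gives the first bound, and $T=u^{\otimes4}/\|u\|^4$ gives the second.
\end{proof}

Fix such a set $P$. Call a vector $u$ \emph{thin} if $|\ip ux|\le4$ for at least half of the points of $P$. The next lemma bounds the volume that thin vectors can span. Put $\Gamma=(1+4e^8L)^{16}$.

\begin{lemma}[Volume Bound]\label{lem:volume}
Let $u_1,\dots,u_K$ be thin, and put $A_j=I+\sum_{l\le j}u_lu_l^\top$. If $u_j^\top A_{j-1}^{-1}u_j\ge\Gamma$ for all $j$, then
\[
K\le\log\det A_K\le16\log(1/\eps).
\]
In particular, every thin vector $u$ has $\|u\|\le\sqrt\Gamma\,\eps^{-8}$.
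\end{lemma}
\begin{proof}
Put $a_j=\log(1+u_j^\top A_{j-1}^{-1}u_j)$ and $a=\sum_ja_j$. The matrix determinant lemma gives $a=\log\det A_K$, and $a\ge K\log\Gamma\ge K$. If the claim fails, pass to the shortest prefix for which it fails. We may thus assume that $K\le16\log(1/\eps)+1$.

For $J\subseteq[K]$, let $U$ have columns $u_j$, $j\in J$, and let $a_J=\sum_{j\in J}a_j$. Omitting earlier vectors can only increase $u_j^\top A_{j-1}^{-1}u_j$, so $\det(I+UU^\top)\ge e^{a_J}$. Let $\sigma_i$ be the singular values of $U$. Apply (R2) to the span of the left singular vectors with $\sigma_i\ge1$ to get
\[
\E_\mu e^{-\|U^\top x\|^2/2}\le\prod_{\sigma_i\ge1}\frac{L\sqrt{2\pi}}{\sigma_i}\le(4L)^{|J|}\det(I+UU^\top)^{-1/2}.
\]
Hence $\mu\{|\ip{u_j}x|\le4\text{ for all }j\in J\}\le(4e^8L)^{|J|}e^{-a_J/2}$. Let
\[
S=\Big\{x:\sum_ja_j\one\{|\ip{u_j}x|\le4\}\ge a/4\Big\}.
\]
A union bound over the sets $J$ with $a_J\ge a/4$ gives $\mu(S)\le(1+4e^8L)^Ke^{-a/8}\le e^{-a/16}$.

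The sum defining $S$ is at most $a$, and its average over $P$ is at least $a/2$. So $S$ contains at least $m/3$ points of $P$, of which at least $m/3-m/\alpha\ge2\eps N$ are clean. By (S3), $\mu(S)\ge\eps$, and therefore $a\le16\log(1/\eps)$. The last assertion is trivial if $\|u\|^2<\Gamma$, and otherwise follows from the case $K=1$.
\end{proof}

\section{Analysis of the Cut Procedure}\label{app:cut}
In this appendix, $\E$, the mass of a set, and the function norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_4,\|\cdot\|_\infty$ refer to the uniform distribution on $P$. Given weights $\omega:P\to(0,1]$, define
\[
f_u(x)=\omega(x)\ip ux,\qquad\|u\|_\omega=\|f_u\|_2 .
\]
If $f_u=0$, then all multiples of $u$ are thin, so $u=0$ by Lemma~\ref{lem:volume}. Thus $\|\cdot\|_\omega$ is a norm, induced by the inner product $\E f_uf_{u'}$.

\subsection{Guessing A Concentrated Function}
\begin{lemma}\label{lem:guess}
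Let $U$ be a subspace on which we are given a splitting $f_u=a_u+b_u$, linear in $u$, with
\[
\|a_u\|_4\le\Lambda\|u\|_\omega,\qquad\|b_u\|_\infty\le\sqrt D\,\|u\|_\omega,\qquad\Lambda\ge1 .
\]
Let $\cB\subset U$ be compact with $0\in\cB$. Let $r>0$ and $0<q\le(16\Lambda)^{-4}$. Suppose that for each $e\in\cB-\cB$ and integer $j\ge1$ there is a set $S$ of mass at most $q_j=q2^{-j/2}$ with $\|f_e\one_{S^c}\|_2\le2^jr/16$.

Then a randomized procedure \textsc{Guess}, using a nearest-point oracle for $\cB$, outputs $\hat u\in\cB$ such that
\[
\Pr\{\|\hat u-u\|_\omega\le r\}\ge\exp(-CDq\log(1/q))\quad\text{for every }u\in\cB .
\]
Moreover, if some $u\in\cB$ has $\|u\|_\omega>r$, then $Dq>1/64$.
\end{lemma}
\begin{proof}
Let $\zeta(x)\in U$ represent the functional $u\mapsto b_u(x)$ in the inner product $\E f_uf_{u'}$. Then $\|\zeta(x)\|_\omega\le\sqrt D$. Start with $\hat u=0$, and go through the stages $j\ge1$ in decreasing order. If $Dq_j\le1/64$, do nothing. Otherwise draw $n_j=\lceil128Dq_j\rceil$ independent uniform pairs $(x_l,\sigma_l)\in P\times\{\pm1\}$, and form
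\[
\hat e=\frac{s\sqrt{q_j}}{n_j}\sum_l\sigma_l\zeta(x_l),\qquad s=2^jr .
\]
Then replace $\hat u$ by a point of $\cB$ nearest to $\hat u+\hat e$ in $\|\cdot\|_\omega$. Only $O(\log(2+D))$ stages do anything.

Fix $u\in\cB$. For all large $j$, the error $e=u-\hat u$ satisfies $\|e\|_\omega\le s$ on entering stage $j$. Assuming this for some $j$, we bound the probability that the error is at most $s/2$ afterwards. Take $S$ as in the hypothesis and put $\phi=f_e\one_S$. Then $\|\phi\|_2\le s$ and $\|\phi\|_1\le s\sqrt{q_j}$. For $u'\in U$ with $\|u'\|_\omega=1$, H\"older's inequality gives
\[
|\E f_ef_{u'}-\E\phi b_{u'}|\le\|f_e\one_{S^c}\|_2+\|\phi\|_2\,q_j^{1/4}\|a_{u'}\|_4\le s/8 .
\]
Hence $\|e-\E\phi\zeta\|_\omega\le s/8$.

If $Dq_j\le1/64$, then $\|\E\phi\zeta\|_\omega\le s\sqrt{Dq_j}\le s/8$, so already $\|e\|_\omega\le s/4$. When $Dq\le1/64$, this applies at every stage with $\hat u=0$, which proves the last assertion.

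Now suppose $Dq_j>1/64$. Consider the following probability density with respect to the uniform distribution on $P\times\{\pm1\}$:
\[
\varrho(x,\sigma)=\frac{2(\sigma\phi(x))_+}{s\sqrt{q_j}}+1-\frac{\|\phi\|_1}{s\sqrt{q_j}} .
\]
Its second moment is at most $(\sqrt{2/q_j}+1)^2\le9/q_j$. If the pairs were drawn with density $\varrho$, then $\hat e$ would have mean $\E\phi\zeta$ and mean squared deviation at most $s^2q_jD/n_j\le s^2/128$. The event $\|\hat e-\E\phi\zeta\|_\omega\le s/8$ would then have probability at least $1/2$. By Cauchy--Schwarz, its probability under uniform sampling is at least
\[
\tfrac14(q_j/9)^{n_j}\ge\exp(-CDq_j\log(1/q_j)).
\]
On this event $\hat u+\hat e$ is within $s/4$ of $u\in\cB$, so a nearest point of $\cB$ is within $s/2$ of $u$. To finish, multiply these probabilities and use $\sum_jq_j\log(1/q_j)\le Cq\log(1/q)$.
\end{proof}

\subsection{The Procedure And Its Invariants}
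For a subspace $U$, define the leverage $\ell_U(x)=\max\{f_u(x)^2:u\in U,\ \|u\|_\omega\le1\}$. Expanding in an orthonormal basis shows that $\E\ell_U=\dim U$. Put
\[
\rho=10^{-5}\sqrt\alpha,\qquad\lambda_i=\rho^22^{i/2}/\Gamma\quad(i=0,1,\dots).
\]

\begin{algo}[\textsc{Cut}]\label{alg:cut}
Apply Lemma~\ref{lem:decomp} to obtain $P$ and $z$. Put $\Sigma=\E xx^\top$, $Z=\E zz^\top$ and $A=I$.
\begin{enumerate}
\item Let $V$ be spanned by the range of $A-I$ and the eigenvectors of $Z$ with eigenvalue above $1$. Let $V_i$ be the image under $A^{1/2}$ of the span of the eigenvectors of $A^{1/2}\Sigma A^{1/2}$ with eigenvalue above $\lambda_i$. Thus $V_0\supseteq V_1\supseteq\cdots$.
\item Set $\omega\equiv1$. While some $x$ has $\ell(x)>32$, halve $\omega(x)$ and recompute $\ell$, where
\[
\ell=\frac{\ell_V}{1+\dim V}+\frac{\sum_i\ell_{V_i}}{1+\sum_i\dim V_i}.
\]
\item If some $u$ has $\|u\|_\omega=1$ and $u^\top A^{-1}u\ge\Gamma$, set $A\leftarrow A+uu^\top$ and go to step 1. This test is a generalized eigenvalue problem.
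\item Let $W$ consist of $e^{Ck}\log N$ independent outputs of \textsc{Guess} for $\cB=\{u:\|f_u\|_1\le1\}$ and $r=\rho$. The other parameters are given in the proof of Lemma~\ref{lem:list}.
\item If some $u\in W$ has $u^\top A^{-1}u\ge\Gamma$, set $A\leftarrow A+uu^\top$ and go to step 1.
\item Return $g=\E[\omega(x)x]$, the subspace $V$, and the sampler $\cO$ defined in Appendix~\ref{app:sampler}.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:inv}
There are at most $16\log(1/\eps)+1$ passes through step 1. In each pass $\dim V\le CR^2$, and step 2 ends in time $\poly(N)$ with weights that satisfy
\begin{align}
\|u\|&\le\sqrt\Gamma\,\eps^{-8}\|f_u\|_1&&(u\in\R^d),\label{eq:nondeg}\\
\|f_u\|_\infty^2&\le CR^2\|u\|_\omega^2&&(u\in V),\label{eq:levV}\\
\|f_u\|_\infty^2&\le\frac{Ck}{i+1}\|u\|_\omega^2&&(u\in V_i),\label{eq:levVi}\\
\min_{u'\in V_i}\|u-u'\|_\omega^2&\le\lambda_i\,u^\top A^{-1}u&&(u\in\R^d).\label{eq:approx}
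\end{align}
\end{lemma}
\begin{proof}
\emph{Weights.} We follow the argument of \cite{CLMMPS}. Halving $\omega(x)$ divides $\ell(x)$ by at most $4$, and does not decrease $\ell$ at any other point. So every point with $\omega(x)<1$ has $\ell(x)>8$ at all times. Since $\E\ell\le2$, these points have mass at most $1/4$. By Markov's inequality, every $u$ with $\|f_u\|_1\le1$ is therefore thin, and Lemma~\ref{lem:volume} gives \eqref{eq:nondeg} throughout step 2. In particular, $\ell(x)\le2\Gamma\eps^{-16}\omega(x)^2\|x\|^2$. As $\|x\|^2\le L^2d/\eps$, each weight is halved at most $C\log(d/\eps)$ times.

\emph{Passes.} Every vector added in step 3 or 5 has $\|f_u\|_1\le1$, so it is thin. Lemma~\ref{lem:volume} bounds both the number of additions and $\log\det A$ by $16\log(1/\eps)$.

\emph{Dimensions.} By \eqref{eq:decomp},
\begin{equation}\label{eq:Sigma}
\Sigma\preceq18L^2I+2Z,\qquad\tr Z\le CR^2 .
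\end{equation}
Hence $\dim V\le16\log(1/\eps)+\tr Z\le CR^2$, and \eqref{eq:levV} follows from $\ell\le32$.

An eigenvalue $\lambda>\lambda_0$ of $A^{1/2}\Sigma A^{1/2}$ exceeds at most $2\log_2(2\lambda/\lambda_0)$ of the thresholds $\lambda_i$. For large $\alpha_0$ we have $\lambda_0\ge36L^2$, so $2\Sigma/\lambda_0\preceq B:=I+4Z/\lambda_0$. The ordered eigenvalues of $A^{1/2}BA^{1/2}$ are all at least $1$, and they dominate the corresponding numbers $2\lambda/\lambda_0$. Thus
\[
\sum_i\dim V_i\le2\log_2\det A+2\log_2\det B\le C\log(1/\eps)+CR^2/\alpha\le Ck .
\]
The subspaces are nested, so $(i+1)\ell_{V_i}\le\sum_{j\le i}\ell_{V_j}\le Ck$. This is \eqref{eq:levVi}.

\emph{Approximation.} Write $A^{-1/2}u=\xi'+\xi''$, where $\xi'$ is the component along the eigenvectors with eigenvalue above $\lambda_i$. Then $u'=A^{1/2}\xi'\in V_i$. Since $\omega\le1$,
\[
\|u-u'\|_\omega^2\le\xi''^\top A^{1/2}\Sigma A^{1/2}\xi''\le\lambda_i\,u^\top A^{-1}u .\qedhere
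\]
\end{proof}

The matrix $A$ acts as the identity on $V^\perp$. So whenever step 4 is reached,
\begin{equation}\label{eq:dist}
\dist(u,V)^2\le u^\top A^{-1}u\le\Gamma\|u\|_\omega^2\qquad(u\in\R^d).
\end{equation}

\begin{lemma}\label{lem:list}
Fix $v\ne0$. With probability at least $1-1/(2N)$, the final list $W$ contains a vector $u$ with $\big\|u-v/\|f_v\|_1\big\|_\omega\le\rho$.
\end{lemma}
\begin{proof}
Consider any execution of step 4. We check the hypotheses of Lemma~\ref{lem:guess} with $U=\R^d$. Let $u=u_V+u_\perp$ be the Euclidean orthogonal decomposition along $V$, and put
\[
a_u=\omega\ip{u_\perp}{x-z},\qquad b_u=f_{u_V}+\omega\ip{u_\perp}z .
\]
By \eqref{eq:dist}, $\|u_\perp\|\le C\|u\|_\omega$. By \eqref{eq:Sigma} and the choice of $V$, we have $\|u_\perp\|_\omega\le C\|u_\perp\|$, and hence $\|u_V\|_\omega\le C\|u\|_\omega$. Now \eqref{eq:decomp} and \eqref{eq:levV} allow $\Lambda=C$ and $D=CR^2$.

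Each $e\in\cB-\cB$ has $\|f_e\|_1\le2$. The set $S=\{|f_e|>4^j\rho^2/512\}$ has mass at most $1024/(4^j\rho^2)$, and
\[
\|f_e\one_{S^c}\|_2^2\le2\cdot4^j\rho^2/512=(2^j\rho/16)^2 .
\]
So we may take $q=1024/\rho^2$, which is at most $(16\Lambda)^{-4}$ for large $\alpha_0$. Finding a nearest point of $\cB$ is a convex quadratic program.

One run of \textsc{Guess} comes within $\rho$ of $v/\|f_v\|_1\in\cB$ with probability at least $\exp(-CR^2\log\alpha/\alpha)\ge e^{-Ck}$. With a suitable constant in step 4, all runs miss with probability at most $N^{-2}$, conditionally on the past. A union bound over the passes finishes the proof.
\end{proof}

\subsection{The Sampler And The Proof Of Proposition~\ref{prop:cut}}\label{app:sampler}
The sampler $\cO$ picks $i$ and $\log_2(1/\beta)$ independently and uniformly from $\{0,\dots,\lceil\log_2(Ck)\rceil\}$. It sets
\[
H=2^i\alpha/8,\qquad r=H\sqrt\beta/16,\qquad q=2^{93}\beta .
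\]
Call $f:P\to\R$ \emph{peaked} if, for each $j\ge1$, there is a set $S$ of mass at most $q2^{-j/2}/2$ with $\|f\one_{S^c}\|_2\le2^jr/32$. This can be checked by sorting the values of $|f|$. Let $\pi_i$ be the orthogonal projection onto $V_i$ for $\|\cdot\|_\omega$, and form the finite set
\[
\cB'=\{0\}\cup\{\pi_iu:u\in W,\ f_{\pi_iu}\text{ is peaked}\}.
\]
The sampler runs \textsc{Guess} on $\cB'$ with $U=V_i$, $a_u=0$, $\Lambda=1$, and $D=Ck/(i+1)$ from \eqref{eq:levVi}. Given the result $\hat u$, it outputs
\[
O=\{x\in P:f_{\hat u}(x)>H/2\}.
\]
By the triangle inequality, $\cB'$ satisfies the hypotheses of Lemma~\ref{lem:guess} whenever $q\le16^{-4}$.

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
The bound $\|g\|\le CR$ follows from \eqref{eq:decomp}. The dimension and time bounds follow from Lemma~\ref{lem:inv}. Except with probability $1/N$, \textsc{Cut} does not abort and the conclusion of Lemma~\ref{lem:list} holds. Assume this, and rescale $v$ so that $\|f_v\|_1=1$. Then some $u\in W$ has
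\[
\|u-v\|_\omega\le\rho,\qquad u^\top A^{-1}u<\Gamma .
\]
Note that $\ip vg=\E f_v$.

\medskip\noindent\textbf{Case I: $\E f_v\le-1/2$.} By \eqref{eq:dist} applied to $u$ and to $v-u$, we have $\dist(v,V)\le\sqrt\Gamma(1+\rho)$. By \eqref{eq:nondeg}, $\eps^8\|v\|\le\sqrt\Gamma$. Hence
\[
-\ip vg\ge\frac{\dist(v,V)+\eps^8\|v\|}{2\sqrt\Gamma(2+\rho)},
\]
which is (a) after undoing the scaling.

\medskip\noindent\textbf{Case II: $\E f_v>-1/2$.} We prove (b) in four steps.

\emph{Step 1: choosing a scale.} Let $F(H)$ be the mass of $\{f_v>H\}$. For $H\ge0$ this set lies in $h(v)$, so $F(H)\le1/\alpha$. Also $\int_0^\infty F=\E(f_v)_+>1/4$. With $H_i=2^i\alpha/8$, it follows that
\[
\sum_{i\ge0}H_iF(H_i)\ge\int_{\alpha/8}^\infty F\ge\frac18 .
\]
Put $\psi(s)=\min(|s|^{3/2},|s|^{1/2})$. For $a\ne0$, summing two geometric series gives
\[
\sum_iH_i\psi(a/H_i)=|a|\sum_i\min\big(\sqrt{|a|/H_i},\sqrt{H_i/|a|}\big)\le7|a| .
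\]
Thus $\sum_i\big(H_i\E\psi(f_v/H_i)+2^{-i/2}\big)\le21/2$. Comparing the two sums, some $i$ satisfies
\[
84H_iF(H_i)\ge H_i\E\psi(f_v/H_i)+2^{-i/2}.
\]
Fix this $i$, put $H=H_i$, and let $\beta$ be the power of two with $\beta\le F(H)<2\beta$. Then
\begin{equation}\label{eq:scale}
\E\psi(f_v/H)\le168\beta,\qquad\frac{2^{-i/2}}{168}\le\beta H\le1,\qquad\beta\le\frac1\alpha .
\end{equation}
Define $r,q,\cB'$ from this pair $(i,\beta)$. For large $\alpha_0$ we have $q\le16^{-4}$. The middle inequality in \eqref{eq:scale} gives
\begin{equation}\label{eq:r}
r\ge\frac{2^{i/4}\sqrt\alpha}{600},\qquad\log(1/\beta)\le C(i+1)\log\alpha .
\end{equation}

\emph{Step 2: $\cB'$ contains a point near $v$.} For $j\ge1$, let $S_j=\{|f_v|>2^{j-56}H\}$. Since $\psi(2^{j-56})\ge2^{j/2-84}$, the first inequality in \eqref{eq:scale} shows that $S_j$ has mass at most $2^{92}\beta2^{-j/2}=q2^{-j/2}/2$. For $|s|\le2^{j-56}$ we have $s^2\le2^{-28}4^j\psi(s)$. Therefore
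\[
\|f_v\one_{S_j^c}\|_2^2\le2^{-28}4^j\cdot168\beta H^2\le(2^jr/64)^2 .
\]
So every function within $r/64$ of $f_v$ in $\|\cdot\|_2$ is peaked. Let $u^*=\pi_iu$. By \eqref{eq:approx} and \eqref{eq:r},
\[
\|u^*-v\|_\omega\le\rho2^{i/4}+\rho\le r/64 .
\]
Hence $u^*\in\cB'$.

\emph{Step 3: $\beta$ is not too small.} We have $\|v\|_\omega\ge H\sqrt\beta=16r$, so $\|u^*\|_\omega>r$. The last assertion of Lemma~\ref{lem:guess}, together with \eqref{eq:r}, gives
\[
\beta\ge\frac{i+1}{Ck}\ge\frac{\log(1/\beta)}{C\alpha k}.
\]
If $\beta\le(\alpha k)^{-1/2}$, this implies $\beta\ge\log(\alpha k)/(C\alpha k)$. For larger $\beta$ that bound is immediate. Also $2^i\le H\le1/\beta\le Ck$, so the pair $(i,\beta)$ is in the range of the sampler.

\emph{Step 4: the deletion.} The sampler picks this pair with probability at least $1/(Ck)\ge e^{-C\alpha k\beta}$. Given that choice, Lemma~\ref{lem:guess} and \eqref{eq:r} show that $\|\hat u-u^*\|_\omega\le r$ with probability at least
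\[
\exp\Big(-\frac{Ck}{i+1}\,\beta\log(1/\beta)\Big)\ge e^{-C\alpha k\beta}.
\]
In that event $\|f_{\hat u}-f_v\|_2\le2r=H\sqrt\beta/8$, so $|f_{\hat u}-f_v|<H/2$ outside a set of mass $\beta/16$. Outside this set, every point with $f_v>H$ lies in $O$, and every point of $O$ has $f_v>0$. Thus $O$ has at least $15\beta m/16$ points in $h(v)$ and at most $\beta m/16$ others.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:main}
\begin{proof}[Proof of Proposition~\ref{prop:helly}]
Let $g_t'=g_t-\frac1n\sum_lg_l$. These vectors sum to zero and have norm at most $2G$. Let $\Pi_t$ be the Euclidean projection onto $V_t$. Start with $U=\{0\}$ and $\mathcal I=\varnothing$, and repeat the following step.

By Carath\'eodory's theorem, applied to the projections of the $g_t'$ onto $U$, find convex coefficients $\nu_t$ such that $g=\sum_t\nu_tg_t'\perp U$ and at most $\dim U+1$ of them are nonzero. Add their support to $\mathcal I$. Let $Y$ be spanned by the eigenvectors of $\Pi=\sum_t\nu_t\Pi_t$ with eigenvalue at least $1/2$. Since $\tr\Pi\le K$, we have $\dim Y\le2K$. Replace $U$ by $U+\R g+Y$.

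Suppose that a unit vector $v$ satisfies the stated inequality for all $t$ in the final set $\mathcal I$. In any one step, put $\sigma=\dist(v,U)$ and $\Delta=\sum_t\nu_t\dist(v,V_t)$. Then
\begin{equation}\label{eq:helly}
\gamma(\Delta+\eps^8/2)\le-\ip vg\le2G\sigma .
\end{equation}
If $\Delta\ge\sigma/4$, adding $g$ to $U$ lowers $\sigma^2$ by $\ip vg^2/\|g\|^2\ge(\gamma\sigma/8G)^2$. Otherwise
\[
\dist(v,Y)\le2\|(I-\Pi)v\|\le2\Delta\le\sigma/2 .
\]
So each step multiplies $\sigma^2$ by at most $1-(\gamma/8G)^2$. On the other hand, \eqref{eq:helly} gives $\sigma\ge\gamma\eps^8/(4G)$ in every step. This is a contradiction if we perform a suitable number $J=O((G/\gamma)^2\log(G/(\gamma\eps)))$ of steps. Finally, $|\mathcal I|\le J(J(2K+1)+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a trial for the classifier $c$ of the hypothesis. By (S1), $E$ initially contains at most $2\eps N\le m/\alpha$ outliers, that is, points of $h(v)$.

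Suppose a round completes all $n$ updates. Each $g_t$ is a nonnegative combination of points of the current $h(w)$, so $\ip w{g_t}\ge0$ and $\|w-g_t\|^2\le\|w\|^2+CR^2$. Hence
\[
\Big\|\frac1n\sum_tg_t\Big\|\le\frac{CR}{\sqrt n}\le\frac{\gamma\eps^8}2
\]
by the choice of $n$. Proposition~\ref{prop:helly} applies, and $R^2\le\alpha k$ gives $|\mathcal I|\le(\alpha k)^C$.

We prove the following by induction on $b\le m/\alpha$, for a large constant $C_1$. \emph{If a round starts with $b$ outliers, then with probability at least $\frac12e^{-C_1\alpha kb/m}$ the trial returns a pair within $b+1$ rounds, after deleting at most $2b$ further points.}

The round makes at most $n\le N/2$ calls to \textsc{Cut}. With probability at least $1/2$, the conclusion of Proposition~\ref{prop:cut} holds for all of them. Condition on any such outcome of these calls. It suffices to show that the conditional probability of success is at least $e^{-C_1\alpha kb/m}$.

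This is clear if the round returns a pair. Otherwise, by Proposition~\ref{prop:helly}, alternative (a) fails for some $t\in\mathcal I$. So (b) holds for this $t$ and some $\beta$; in particular $b\ge1$. Since $\alpha k\beta\ge\log(\alpha k)/C$, the algorithm picks this $t$ and draws a set as in (b) with probability at least
\[
e^{-C\alpha k\beta}/|\mathcal I|\ge2e^{-C_1\alpha k\beta/2}.
\]
It then deletes $b'\ge\beta m/2$ outliers and at most $b'$ other points. By the induction hypothesis, the conditional probability of success is at least
\[
2e^{-C_1\alpha k\beta/2}\cdot\tfrac12e^{-C_1\alpha k(b-\beta m/2)/m}=e^{-C_1\alpha kb/m},
\]
as required.

Thus a trial succeeds with probability at least $\frac12e^{-C_1k}$, and some trial succeeds with probability at least $1-\delta/2$. In a successful trial, every misclassified example in the returned halfspace is still in $E$, was deleted, or was discarded. The number of such examples is therefore at most
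\[
4m+2m/\alpha+3\eps N\le(8\alpha+8)\eps N .
\]
The output has no larger empirical error. By (S1), its joint error is at most $(8\alpha+9)\eps\le9\alpha\eps$. Each trial makes at most $Nn$ calls to \textsc{Cut}, so the total time is $|\cC|\poly(N)e^{Ck}$. Substituting \eqref{eq:params} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For a unit vector $w$, (R2) gives $\E|\ip wx|\ge1/(4L)$. The mean is zero, so $\E\ip wx_+\ge1/(8L)$. By Cauchy--Schwarz and (R1), $\mu(h(w))\ge1/(64L^4)$. Joint and conditional errors therefore agree up to a constant factor.

For finite $\cC$, run Algorithm~\ref{alg:main} with each $\eps_j=2^j\eps<1/2$. Choose among the outputs and one arbitrary pair by estimating their joint errors to within $\eps$ on fresh examples. Unless $\max(\opt,\eps)\ge1/4$, in which case there is nothing to prove, some $\eps_j$ lies between $\max(\opt,\eps)$ and twice that number. Theorem~\ref{thm:main} applies to this run. Taking $\alpha=\alpha_0$ and rescaling $\eps$ gives (i).

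For (ii), use $\alpha=\max\{\alpha_0,\log(1/\eps_j)\log\log(1/\eps_j)\}$ in run $j$. Then $k=O(\log(1/\eps_j))$ for every $p\ge1$. Starting from $\eps^2/C$ in place of $\eps$ absorbs the logarithms in the additive term.

Finally, let $c(x)=\one\{\ip ux\ge t\}$, where $u$ is a unit vector with $s=O(1)$ nonzero entries. If $|t|>L/\sqrt\eps$, then $c$ differs from a constant with probability at most $\eps$. Otherwise round $t$ and the nonzero entries of $u$ to multiples of $\eps^2/\sqrt s$, obtaining $t'$ and $u'$. The rounded classifier differs from $c$ with probability at most
\[
\Pr\{|\ip ux-t|\le2\eps\}+\Pr\{|\ip{u-u'}x|>\eps\}\le4L\eps+L^2\eps^2 .
\]
It therefore suffices to use the two constants and the $(Cd/\eps)^{O(s)}$ rounded classifiers.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:hard}
A Label Cover instance is a bipartite multigraph with a map $\pi_e:[s]\to[s]$ on each edge $e=(a,b)$. A labeling $(\sigma_a)$ of the vertices satisfies $e$ if $\pi_e(\sigma_a)=\sigma_b$. The value of the instance is the largest fraction of edges that one labeling satisfies.

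\begin{fact}[Moshkovitz and Raz \cite{MR}]\label{fact:MR}
For every constant $\delta_0>0$ there are a constant $s$ and a polynomial-time reduction from 3-CNF formulas with $n$ clauses to Label Cover instances of size $n^{1+o(1)}$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value less than $\delta_0$.
\end{fact}

We have padded the two alphabets to a common size, by duplicating labels on the left and adding unused labels on the right. This does not change the value.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Apply Fact~\ref{fact:MR} with $\delta_0=1/K^2$. Use one coordinate for each vertex-label pair. For an edge $e=(a,b)$ and $B\subseteq[s]$, let
\[
F(e,B)=\{(a,\sigma):\pi_e(\sigma)\in B\}\cup\{(b,\sigma):\sigma\notin B\}.
\]
Let $\theta_e$ give mass $1/2$ to each of the $2s$ coordinate vectors belonging to $a$ or $b$. For each $B$, let it also give mass $K$ to $-\one_{F(e,B)}$. Let $\theta$ be the average of $\theta_e$ over the edges. Its total mass is $M=s+K2^s$.

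Suppose a labeling satisfies all edges. Put $v=2s$ on the coordinates $(a,\sigma_a)$ that it chooses, and $v=-1$ elsewhere. Each $F(e,B)$ has at most $2s$ elements and contains a chosen coordinate, so $\ip v{-\one_{F(e,B)}}\le-1$. The only vectors with $\ip v\xi>-1$ are the chosen coordinate vectors, whose total mass is $1$. This proves (i).

For (ii), suppose that $\theta\{\ip w\xi\ge0\}<K/4$. Put $S_a=\{\sigma:w_{a,\sigma}\ge0\}$ for each vertex $a$. The average of $|S_a|+|S_b|$ over the edges is at most $K/2$, so at most half of the edges have $|S_a|+|S_b|>K$. At most a quarter of the edges have $\ip w{-\one_{F(e,S_b)}}\ge0$.

For each remaining edge, $w$ is positive at some element of $F(e,S_b)$. By the definition of $S_b$, this element does not belong to $b$. So it is a pair $(a,\sigma)$ with $\sigma\in S_a$ and $\pi_e(\sigma)\in S_b$. Label each vertex uniformly from its set, or arbitrarily if the set is empty. Each remaining edge is satisfied with probability at least $1/(|S_a||S_b|)\ge4/K^2$. The value is then at least $1/K^2$, so the formula is satisfiable.
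\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:sparse} with $K=\lceil64\alpha\rceil$. Write $\mu=\mu_p^d$, and let $\varphi$ be its density. Its coordinates are independent and symmetric, with variance at most $2$. Set
\[
\lambda=3s\sqrt{Md},\qquad\kappa=\frac1M\exp(-2s(2\lambda)^p),\qquad\eps=2\kappa .
\]
Let $Q_\xi=\{x:|x_i|\le\lambda\text{ whenever }\xi_i\ne0\}$. This set is symmetric, and Chebyshev's inequality gives $\mu(Q_\xi)\ge1-4s/\lambda^2\ge1/2$. Define $\D$ by drawing $x\sim\mu$ and setting $y=1$ with probability
\[
\kappa\int\one\{x-\lambda\xi\in Q_\xi\}\,\frac{\varphi(x-\lambda\xi)}{\varphi(x)}\,d\theta(\xi).
\]
This number is at most $1$. Indeed, when the indicator is nonzero, $|x_i|\le2\lambda$ on the support of $\xi$, so the density ratio is at most $\exp(2s(2\lambda)^p)$. Examples from $\D$ can be generated in time polynomial in $n$ and the required number of bits of precision. A change of variables gives
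\[
\err(0,w)=\kappa\int\mu\{x\in Q_\xi:\ip w{x+\lambda\xi}\ge0\}\,d\theta(\xi).
\]

\textbf{Satisfiable formulas.} Take $v$ from Lemma~\ref{lem:sparse}(i). If $\ip v\xi\le-1$, the integrand is at most $\mu\{\ip vx\ge\lambda\}\le2\|v\|^2/\lambda^2\le1/M$. The other vectors $\xi$ have mass at most $1$. Hence $\err(0,v/\|v\|)\le2\kappa=\eps$.

\textbf{Unsatisfiable formulas.} If $\ip w\xi\ge0$, symmetry shows that the integrand is at least $\mu(Q_\xi)/2\ge1/4$. Hence every $w$ has $\err(0,w)\ge\kappa K/16\ge2\alpha\eps$.

Run the supposed algorithm up to its time bound, and test its output on $O(1/\eps)$ fresh examples. This distinguishes error at most $\alpha\eps$ from error at least $2\alpha\eps$, and so decides satisfiability with bounded error. We may assume $\eta<1$. Since $\log(1/\eps)=\Theta(d^{p/2})$, $d\le n^{1+o(1)}$ and $p<2$, the total time is
\[
\poly(n)\exp\big(O(d^{p/2}+d^{1-\eta p/2})\big)=2^{o(n)} .
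\]
This contradicts Assumption~\ref{eth}.
\end{proof}

\section{Regular Distributions And Concentration Tools}\label{app:reg}
We use three known results. Below, $C_0$ denotes a universal constant.

\begin{fact}[Talagrand's comparison theorem; {\cite[Sections 8.5--8.6]{Ver}}]\label{fact:tal}
Suppose $\E e^{\ip ux}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, and let $g$ be standard normal. If $s>0$ and a seminorm satisfies $\|\cdot\|_*\le\|\cdot\|/s$, then $\|x\|_*\le C_0\sigma(\E\|g\|_*+1)$ with probability at least $1-2e^{-s^2}$.
\end{fact}

\begin{fact}[Slicing and KLS theorems]\label{fact:kls}
Let $\mu$ be isotropic and log-concave on $\R^j$. Its density is at most $C_0^j$ \cite{KL}. It satisfies $\mathrm{Var}_\mu f\le C_0\E_\mu\|\nabla f\|^2$ for locally Lipschitz $f$ \cite{BKL,BK}. Consequently, if $\mu(S)\ge1/2$, then $\mu\{\dist(x,S)>s\}\le2e^{-s/(3\sqrt{C_0})}$ \cite[Section 3.1]{Ledoux}.
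\end{fact}

\begin{fact}[Talagrand \cite{Tal}; see also \cite{Ledoux}]\label{fact:mup}
For $p\in[1,2]$ there is a constant $C_p$ such that $\mu_p^d(S)\ge1/2$ implies $\mu_p^d(S+\sqrt rB_2+r^{1/p}B_p)\ge1-2e^{-r/C_p}$ for all $r>0$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
Condition (R1) is immediate in all three cases. Fix $T\in\cQ$. The spectral decomposition of its flattening gives symmetric matrices $M_a$ with
\[
T(x)=\sum_a(x^\top M_ax)^2,\qquad\sum_a\|M_a\|_F^2=1,\qquad\sum_a(\tr M_a)^2=\sum_{i,j}T_{iijj}=\sum_{i,j}T_{ijij}=1 .
\]

(i) Condition (R2) is assumed. For a standard normal $g$, the identities above give $\E T(g)=3$. Let $\|\cdot\|_*$ be the gauge of the symmetric convex set $\{T\le1\}+sB_2$. It is at most $\min(T(\cdot)^{1/4},\|\cdot\|/s)$, so $\E\|g\|_*\le3^{1/4}$. Put $L'=3C_0\sigma$. By Fact~\ref{fact:tal}, with probability at least $1-2e^{-s^2}$,
\[
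x\in L'\big(\{T\le1\}+sB_2\big)=\{T\le L'^4\}+L'sB_2 .
\]
This is (R3).

(ii) Projections of an isotropic log-concave distribution are isotropic and log-concave, so Fact~\ref{fact:kls} gives (R2). It also gives $\mathrm{Var}(x^\top M_ax)\le4C_0\|M_a\|_F^2$, and hence $\E T(x)\le1+4C_0$. Thus $\{T\le2+8C_0\}$ has measure at least $1/2$. The concentration bound in Fact~\ref{fact:kls} now gives (R3) with $p=1$.

(iii) The distribution $\mu_p^d$ is isotropic and log-concave after scaling by a constant. As in (ii), it satisfies (R2), and $\mu_p^d\{T\le L\}\ge1/2$ for a constant $L$. For $r\ge1$ we have $\sqrt rB_2+r^{1/p}B_p\subseteq2r^{1/p}B_2$. Fact~\ref{fact:mup} with $r=\max(C_p,1)s^p$ then gives (R3).
\end{proof}

\end{document}
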